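# Exact Contraction Thresholds for Mean-Field Games with Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Large mean-field games are learned online by deploying a parametric policy to the population and observing how the population responds. We ask whether, in a contractive game, it is enough for the policy class to contain the equilibrium policy. The answer depends on the loop gain $\kappa\in(0,1)$ of the game. For $\kappa<1/2$, log-linear policies reach the equilibrium at a dimension-free geometric rate. For every $\kappa>1/2$, any algorithm needs a number of rounds exponential in the feature dimension, even if it deploys mixtures of arbitrarily many such policies. Voting raises the threshold. With two actions, committees of $K$ policies have threshold exactly $1/\alpha_K$, where $\alpha_K$ is the worst-case ratio of the asymptotic $K$-nearest-neighbor risk to the Bayes risk. This is $0.760\ldots$ for $K=3$ and tends to $1$. We also determine the optimal amplification of misspecification error for a single policy. Finally, we show that the threshold for polynomial running time lies between two powers of the regularization level, unless $\mathrm{NP}=\mathrm{RP}$.

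## 1 Introduction

A cloud platform that manages many tenants by reinforcement learning faces two constraints. It can ship only a compact policy to its agents, and it can learn about a different load on the cluster only by steering the cluster there. Mao et al. [1] capture both constraints in a mean-field game (MFG). Their natural actor-critic (NAC) algorithm uses log-linear policies and runs *online*, with the population evolving under the deployed policy.

Under a contraction assumption, they prove convergence at rate $\widetilde O(T^{-1/5})$ up to an error of order $e^{O(1/\lambda)}\varepsilon_{\rm approx}^{1/4}$. Here $\lambda$ is the regularization level, and $\varepsilon_{\rm approx}$ is the worst approximation error along the whole learning trajectory. The features must therefore suit every transient population, although the goal is a single equilibrium. This suggests the following question.

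*If the features represent the equilibrium policy of a contractive MFG, can the population be steered to that equilibrium?*

The difficulty is that best responses to other populations must be compressed before deployment, and compression can undo the contraction. We determine how much contraction is needed in terms of the loop gain $\kappa$, for which the usual assumption reads $\kappa<1$.

**Contributions.** (1) For log-linear policies and their mixtures, the threshold over all online algorithms is $\kappa=1/2$. Below it, we obtain geometric convergence without concentrability assumptions. The error is linear in the misspecification at the equilibrium alone, and its coefficient is optimal. (2) For two actions and every odd $K$, the threshold for committees of $K$ policies is $1/\alpha_K$. The median attains it, and no voting rule does better. For any finite action set, a committee whose size is independent of the dimension handles any given $\kappa<1$. (3) Polynomial time suffices when $\kappa$ is at most of order $\lambda$, and the problem is NP-hard when $\kappa\ge 8\lambda^{c}$, for an absolute constant $c>0$. NAC can fail at every $\kappa>0$, even with one feature.

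**Related Work.** Contraction is a standard route to learning tabular MFGs [2, 3, 4], and the online protocol studied here is that of [3, 1]. Zhang et al. [5] approximate both values and populations linearly. They prove convergence to the equilibrium of linear MFGs, and to a projected equilibrium otherwise. The model-based results [6, 7, 8] assume a class containing the true model, which constrains the game at every population. We assume only that one policy is representable. The PPAD-hardness results of [9] concern games without contraction. We know of no earlier threshold for contractive MFGs that holds against all algorithms with a restricted policy class.

It is classical that projection can destroy a contraction [10]. Optimal approximation factors are known, up to constants, for linear fixed-point problems [11, 12], and exponential lower bounds under realizability are known in single-agent learning [13]. Fixed points of $\ell_1$-contractions can be found with polynomially many queries when the queries are unrestricted [14]. In performative prediction, stable mixtures can be found with few deployments [15]. In our problem, mixtures do not move the threshold.

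We borrow several ideas. The constants $\alpha_K$ come from nearest-neighbor classification [16, 17], and $\alpha_3$ also governs medians of three random voters [18]. We compress a target by controlling its distances to all members of a class through a minimax argument, as Bousquet et al. [19] do in density estimation. The hardness reduction combines the linear encoding of Label Cover from [20] with the simulation strategy of [21].

## 2 Preliminaries

Let $\mathcal S$ and $\mathcal A$ be finite, with $|\mathcal A|\ge2$. A population $\mu\in\Delta(\mathcal S)$ induces a Markov decision process (MDP) with rewards $r(s,a,\mu)\in[0,1]$, transitions $P(\cdot|s,a,\mu)$, discount $\gamma\in(0,1)$ and initial distribution $\rho$. We write $d^\pi_\mu$ for the normalized discounted state visitation distribution of a policy $\pi$ in this MDP.

**Best Response and Population Dynamics.** Let $\Gamma_1(\mu)$ be the unique policy maximizing $\mathbb E\sum_t\gamma^t[r(s_t,a_t,\mu)-\lambda\log\pi(a_t|s_t)]$ from every state, where $\lambda>0$. Let
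$$\Gamma_2(\pi,\mu)=\sum_{s,a}\mu(s)\pi(a|s)P(\cdot|s,a,\mu).$$
An *equilibrium* is a pair with $\pi^\star=\Gamma_1(\mu^\star)$ and $\mu^\star=\Gamma_2(\pi^\star,\mu^\star)$. We consider games that have one. As in [1, 3], we set $d^\star=d^{\pi^\star}_{\mu^\star}$ and
$$D(\pi,\pi')=\mathbb E_{s\sim d^\star}\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1 .$$

**Policy Class.** Given features $\phi_{s,a}\in\mathbb R^d$ of Euclidean norm at most $1$, let $\pi_\theta(a|s)\propto\exp(\theta^\top\phi_{s,a})$. Define
$$\widetilde\Pi=\{\pi_\theta:\|\theta\|_2\le B\},\qquad \varepsilon^\star=\min_{\pi\in\widetilde\Pi}D(\pi,\pi^\star).$$

**Definition 1.** *An online learner knows the features, $B$, $\gamma$, $\lambda$ and $\rho$. In round $t$ it observes $\mu_t$ and the entire MDP induced by $\mu_t$. It then chooses, possibly at random, a policy $\pi_t$ and a step size $\beta_t\in[0,1]$. The population becomes*
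$$\mu_{t+1}=(1-\beta_t)\mu_t+\beta_t\Gamma_2(\pi_t,\mu_t).$$

NAC is such a learner. The observations here are richer than the policy evaluations used in [1]. This strengthens our lower bounds, and it means that our upper bounds count deployments rather than samples.

**Committees.** Throughout, $K$ is odd. The *median* of policies $\pi^1,\dots,\pi^K$ plays, at each state $s$, a minimizer of $\sum_k\|m-\pi^k(\cdot|s)\|_1$ over $m\in\Delta(\mathcal A)$. Ties are broken in a fixed way. For two actions this is the ordinary median of $K$ probabilities.

Our lower bounds allow other aggregation rules. For $\mathcal A=\{+,-\}$, a *$K$-vote* is a deterministic policy
$$s\mapsto g\big(\mathbf 1\{\pi_{\theta_1}(+|s)>u_1\},\dots,\mathbf 1\{\pi_{\theta_K}(+|s)>u_K\}\big),$$
with arbitrary $\theta_k\in\mathbb R^d$, $u_k\in(0,1)$ and $g:\{0,1\}^K\to\mathcal A$. Let $\mathcal V_K$ be the convex hull of all $K$-votes. Averaging a majority vote over a common uniform threshold gives the median. Hence $\mathcal V_K$ contains all medians of $K$ log-linear policies, and $\mathcal V_1$ contains all mixtures of log-linear policies.

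Finally, define
$$M_K(p)=\mathbb P\big(\mathrm{Bin}(K,p)>K/2\big),\qquad \alpha_K=1+\sup_{0<p<1/2}\frac{(1-2p)M_K(p)}{p}.\tag{1}$$
Then $\alpha_1=2$, $\alpha_3=(17+7\sqrt7)/27\approx1.316$, and $\alpha_K=1+\Theta(K^{-1/2})$ [17].

## 3 Compressed Best Response for MFGs with Function Approximation

A natural approach is to project the best response onto $\widetilde\Pi$ in the metric $D$. However, $D$ depends on the unknown equilibrium. We instead weight each state by the observable influence of its action on the population:
$$w_\mu(s)=\frac{\mu(s)}2\max_{a,a'}\|P(\cdot|s,a,\mu)-P(\cdot|s,a',\mu)\|_1,$$
$$D_\mu(\pi,\pi')=\sum_s w_\mu(s)\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1 .$$

---

**Algorithm 1:** Compressed Best Response

**Input:** a tolerance $\zeta>0$. For $t=0,1,\dots$:

1. **Best response:** compute $y_t=\Gamma_1(\mu_t)$.
2. **Compression:** obtain $\pi_t$ from $y_t$ by rule (P), (M) or (C).
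3. **Deployment:** deploy $\pi_t$ with $\beta_t=1$.

---

**Rule (P): projection.** Choose $\pi_t\in\widetilde\Pi$ minimizing $D_{\mu_t}(\pi,y_t)$ to within $\zeta$.

**Rule (M): median.** Put $\alpha_{K,\mathcal A}=\alpha_K$ if $|\mathcal A|=2$, and $\alpha_{K,\mathcal A}=1+6\sqrt{\log(2e|\mathcal A|)/K}$ otherwise. Let $\pi_t$ be the median of a random committee in $\widetilde\Pi^K$, drawn so that
$$\mathbb E\,D_{\mu_t}(\pi_t,\pi)\le\alpha_{K,\mathcal A}\,D_{\mu_t}(y_t,\pi)+\zeta\qquad\text{for all }\pi\in\widetilde\Pi.\tag{2}$$
Thus $\pi_t$ is almost as close as $y_t$ to every candidate equilibrium simultaneously. It need not be close to $y_t$ itself.

**Rule (C): convex surrogate.** For $x,y\in\Delta(\mathcal A)$, let $\psi(x,y)=2\sum_a y_a(\log(y_a/x_a))_+$. Choose $\pi_t=\pi_\theta\in\widetilde\Pi$ minimizing
$$\sum_s w_{\mu_t}(s)\,\psi\big(\pi_\theta(\cdot|s),y_t(\cdot|s)\big)$$
to within $\zeta$. This objective is convex and $4$-Lipschitz in $\theta$, so $O(1+B^2/\zeta^2)$ projected subgradient steps suffice. We claim no such efficiency for (P) or (M).

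## 4 Convergence Analysis

The proofs for this section are in Appendix B. We first record that rule (M) is well defined.

**Lemma 1.** *For every $\mu_t$, $y_t$ and $\zeta>0$, some finitely supported distribution on $\widetilde\Pi^K$ satisfies (2).*

Our only assumption is the contraction hypothesis of [1, 3].

**Assumption 1.** *There are $d_1,d_2,d_3>0$ with $d_1d_2+d_3<1$ such that, for all policies and populations,*
$$\begin{aligned}D(\Gamma_1(\mu),\Gamma_1(\mu'))&\le d_1\|\mu-\mu'\|_1,\\ \|\Gamma_2(\pi,\mu)-\Gamma_2(\pi',\mu)\|_1&\le d_2D(\pi,\pi'),\\ \|\Gamma_2(\pi,\mu)-\Gamma_2(\pi,\mu')\|_1&\le d_3\|\mu-\mu'\|_1.\end{aligned}$$

The *loop gain* is
$$\kappa=\frac{d_1d_2}{1-d_3}\in(0,1).$$
Under Assumption 1 the equilibrium is unique, and deploying the uncompressed $y_t$ converges for every $\kappa<1$. The next lemma shows that not knowing $d^\star$ costs nothing.

**Lemma 2.** *Under Assumption 1, $\|\Gamma_2(\pi,\mu)-\Gamma_2(\pi',\mu)\|_1\le D_\mu(\pi,\pi')\le d_2D(\pi,\pi')$.*

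**Theorem 1.** *Suppose Assumption 1 holds. Define $\alpha$ and $C$ as follows.*

- *For rule (P), let $\alpha=2$ and $C=1$.*
- *For rule (M), let $\alpha=\alpha_{K,\mathcal A}$ and $C=1+\alpha$.*
- *For rule (C), assume $\pi^\star\in\widetilde\Pi$, and let $\alpha=2+\frac{1+\lambda\log|\mathcal A|}{\lambda(1-\gamma)}$ and $C=0$.*

*If $\kappa<1/\alpha$, then $q=d_3+\alpha d_1d_2<1$, and Algorithm 1 satisfies*
$$\mathbb E\|\mu_T-\mu^\star\|_1\le 2q^T+\frac{Cd_2\varepsilon^\star+\zeta}{1-q}.$$

The policy is recovered as well, since $D(y_T,\pi^\star)\le d_1\|\mu_T-\mu^\star\|_1$. The bound does not depend on $d$, $B$ or $|\mathcal S|$. For any $\kappa<1$, rule (M) converges with $K=O(\log|\mathcal A|/(1-\kappa)^2)$. The proofs for (P) and (M) do not use log-linearity, so they apply to any compact policy class, including bounded neural networks.

## 5 Lower Bounds

Fix $d_1,d_2,d_3>0$ with $d_1d_2+d_3<1$, and a discount $\gamma$ with $\gamma d_2\le d_3$. Every such triple admits a discount of this kind, and every pair $(\kappa,\gamma)\in(0,1)^2$ can be obtained.

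Call a game *regular* if it has two actions, satisfies Assumption 1 with these constants, and satisfies
$$\big\|d_\mu^{\Gamma_1(\mu)}-d_{\mu'}^{\Gamma_1(\mu')}\big\|_1\le d_0\|\mu-\mu'\|_1,\qquad \frac{d^\pi_\mu(s)}{d^{\pi'}_{\mu'}(s)}\le\frac3{1-\gamma}\tag{3}$$
for all arguments. Here $d_0$ depends only on $d_1,d_2,d_3,\gamma$ and is given in the proof of Lemma 5. Regular games therefore satisfy all three numbered assumptions of [1]. An instance includes its features and $\mu_0$. The proofs for this section are in Appendix C.

### 5.1 Number of Rounds

**Theorem 2.** *(a) Suppose $\kappa>1/\alpha_K$. There are $c_0,\epsilon_0,L>0$, depending only on $K,d_1,d_2,d_3,\gamma$, with the following property. Let $\lambda\le1/L$, let $d$ be sufficiently large, and let $B\ge L\sqrt d$. For every $T$ and every online learner that deploys policies in $\mathcal V_K$, there is a regular game with $d$ features and $\pi^\star\in\widetilde\Pi$ on which*
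$$\mathbb P\Big(\min_{t\le T}\|\mu_t-\mu^\star\|_1\ge\epsilon_0\Big)\ge1-(T+2)e^{-c_0d}.\tag{4}$$
*The minimum may also include any estimate $\hat\mu\in\Delta(\mathcal S)$ that the learner outputs in round $T$.*

*(b) Suppose $K=1$ and $\kappa\le1/2$. Let $C'>0$ satisfy $C'(1-d_3-2d_1d_2)<d_2$. Then (4) holds with the same quantifiers, with constants that also depend on $C'$, and with $\varepsilon^\star\le\epsilon_0/C'$ in place of $\pi^\star\in\widetilde\Pi$.*

Theorems 1 and 2(a) give the following exact thresholds. Below the threshold, $O(\log(1/\epsilon))$ rounds suffice for accuracy $\epsilon$. Above it, and for $\kappa<1$, constant accuracy requires $e^{\Omega(d)}$ rounds.

| Deployed policies | Threshold for $\kappa$ |
|---|---|
| One log-linear policy, or a mixture of any number | $1/2$ |
| Votes of three policies (two actions) | $27/(17+7\sqrt7)\approx0.760$ |
| Votes of $K$ policies (two actions) | $1/\alpha_K=1-\Theta(K^{-1/2})$ |

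In particular, with two actions, the necessary and sufficient committee size is $\Theta((1-\kappa)^{-2})$. Part (b) shows that the error $d_2\varepsilon^\star/(1-d_3-2d_1d_2)$ of rule (P) cannot be improved by any constant factor in subexponentially many rounds.

The proof hides the equilibrium among exponentially many candidates, each a noisy copy of a common center. Away from the true candidate, the best response is that center. Deploying the center would reveal the answer. However, the features are scaled so that each threshold test typically reads only one noisy bit of the center. No vote then approximates it substantially better than a majority of $K$ bits.

### 5.2 Running Time and Natural Actor-Critic

An *efficient* learner outputs rational parameters $\theta_t$ and step sizes, and deploys $\pi_{\theta_t}$. It reads its observations to any requested number of bits and must work for every valid rounding. Its total running time is polynomial in $|\mathcal S|$, $d$, $B$ and the bit length of the features.

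**Theorem 3.** *There is an absolute constant $c_1$ such that the following holds. Let $d_1,d_2,d_3,\gamma,\lambda$ be fixed rationals with $\lambda\le(\kappa/8)^{c_1}$. Unless $\mathrm{NP}=\mathrm{RP}$, there is $\epsilon_0>0$ such that no efficient learner ends with $\|\mu_T-\mu^\star\|_1<\epsilon_0$ with probability at least $2/3$ on every regular game with $\pi^\star\in\widetilde\Pi$.*

Rule (C) runs in polynomial time and converges when $\kappa$ is below a multiple of $\lambda$, for fixed $\gamma$ and $|\mathcal A|$ and $\lambda\le1$. In the range $8\lambda^{1/c_1}\le\kappa<1/2$, few deployments suffice, but finding them is NP-hard.

We next consider NAC [1] with exact oracles. It starts at $\theta_0=0$ and updates $\theta_{t+1}=\theta_t+\eta_t(w_t-\lambda\theta_t)$. Here $w_t$ is the norm-constrained, on-policy least-squares fit of the centered soft Q-function by $w^\top\nabla_\theta\log\pi_{\theta_t}$.

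**Proposition 1.** *For every $\kappa\in(0,1)$, $\lambda\le1$ and $B\ge1$, there is a regular game with eight states, $d=1$ and $\pi^\star\in\widetilde\Pi$ on which NAC has $\mu_t=\mu_0\ne\mu^\star$ for all $t$, whatever its step sizes.*

This is consistent with [1], because $\varepsilon_{\rm approx}>0$ in this game although $\varepsilon^\star=0$.

## 6 Concluding Remarks

Representing the equilibrium of a contractive MFG guarantees fast online learning when the loop gain is below $1/2$, and fails to do so above it. Averaging policies does not change this threshold, while medians raise it toward $1$ at the best rate available to any voting rule.

Our upper bounds assume access to the current MDP, and we have not studied sample complexity. Theorem 2 requires $\lambda$ below a constant that is independent of $d$ but may be very small. We leave open the realizable case at $\kappa=1/\alpha_K$, the exact constants for $K\ge3$ with more than two actions, and the exponent of $\lambda$ in the computational threshold.

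## A Technical Lemmas

**Lemma 3.** *Let $X_0,\dots,X_K$ be i.i.d. with finite support in $\Delta(\mathcal A)$, and let $\hat m$ be the median of $X_1,\dots,X_K$. For every $y\in\Delta(\mathcal A)$,*
$$\mathbb E\|\hat m-X_0\|_1\le\alpha_{K,\mathcal A}\,\mathbb E\|y-X_0\|_1 .$$

*Proof.* For two actions, identify $\Delta(\mathcal A)$ with $[0,1]$ and use
$$|x-x'|=\int_0^1|\mathbf 1\{x>u\}-\mathbf 1\{x'>u\}|\,du.$$
Fix $u$, and let $p\le1/2$ be the probability of the less likely value of $\mathbf 1\{X_0>u\}$. The constant $\mathbf 1\{y>u\}$ disagrees with this bit with probability at least $p$. The bit $\mathbf 1\{\hat m>u\}$ is a majority of $K$ independent copies, so it disagrees with probability $p+(1-2p)M_K(p)\le\alpha_Kp$. Integrating over $u$ proves the claim.

In general, let $f(m)=\mathbb E\|m-X_0\|_1$ and $\hat f(m)=\frac1K\sum_{k=1}^K\|m-X_k\|_1$. Let $\Lambda$ be the largest sup-distance, over coordinates $a$, between the empirical and true distribution functions. Differentiating coordinatewise shows that $f-\hat f$ is $2\Lambda$-Lipschitz in $\ell_1$. Since $\hat f(\hat m)\le\hat f(y)$,
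$$f(\hat m)-f(y)\le2\Lambda\|\hat m-y\|_1\le2\Lambda\big(\hat f(\hat m)+\hat f(y)\big)\le4\Lambda\hat f(y).$$
Resampling $X_1$ changes $\Lambda$ by at most $1/K$. By symmetry,
$$\mathbb E[\Lambda\hat f(y)]=\mathbb E[\Lambda\|y-X_1\|_1]\le(\mathbb E\Lambda+1/K)f(y).$$
The Dvoretzky–Kiefer–Wolfowitz inequality [22] and a union bound give $\mathbb P(\Lambda>t)\le2|\mathcal A|e^{-2Kt^2}$. Hence $\mathbb E\Lambda^2\le\log(2e|\mathcal A|)/(2K)$, and $4(\mathbb E\Lambda+1/K)\le6\sqrt{\log(2e|\mathcal A|)/K}$. □

**Lemma 4.** *If $x,y\in\Delta(\mathcal A)$ and $\min_ax_a\ge e^{-H}$, then $\|x-y\|_1\le\psi(x,y)\le(1+H)\|x-y\|_1$.*

*Proof.* We have $\|x-y\|_1=2\sum_a(y_a-x_a)_+$. For $y_a\ge x_a$,
$$y_a-x_a\le y_a\log\frac{y_a}{x_a}=(y_a-x_a)\log\frac{y_a}{x_a}+x_a\log\frac{y_a}{x_a}\le(H+1)(y_a-x_a).\qquad\square$$

**A family of games.** All our lower bounds use one construction. Let $\sigma(t)=1/(1+e^{-t})$. Take a finite set $I$ of types, a distribution $\nu$ on $I$ with full support, and vectors $\varphi_i\in\mathbb R^d$ of norm at most $1$. On $\mathbb R^I$, write $\|z\|=\sum_i\nu_i|z_i|$. Suppose that
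$$z^\circ,z^\star\in[\sigma(-1/\lambda),\sigma(1/\lambda)]^I,\qquad \varrho>0,\qquad\|z^\star-z^\circ\|\le\kappa\varrho.\tag{5}$$
Define
$$F(z)=z^\circ+\big(1-\|z-z^\star\|/\varrho\big)_+(z^\star-z^\circ).$$
This map is $\kappa$-Lipschitz and fixes $z^\star$. It equals $z^\circ$ at distance at least $\varrho$ from $z^\star$. Set
$$b=\gamma d_2\le d_3,\qquad h=b(1-d_3)/d_3\le1-d_3,\qquad\omega=\gamma(1-d_3).$$

The game has states $I\times\{\mathsf{in},+,-,\mathsf{out}\}$ and actions $\{+,-\}$. We call $(i,\mathsf{in})$ an *entry state*.

- **Transitions.** From any state, with probability $1-d_3$, the agent moves to $(i',\mathsf{in})$ with $i'\sim\nu$. Otherwise, an agent at a non-entry state stays there. In that same event, an agent playing $a$ at $(i,\mathsf{in})$ moves to $(i,a)$ with probability $\min\{1,h\nu_i/\mu(i,\mathsf{in})\}$, and to $(i,\mathsf{out})$ with the remaining probability. The minimum is $1$ when $\mu(i,\mathsf{in})=0$.
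- **Rewards.** Let $Z(\mu)_i$ be $\frac12+\frac{\mu(i,+)-\mu(i,-)}{2b\nu_i}$, clipped to $[0,1]$. Action $\pm$ at $(i,\mathsf{in})$ earns $\frac12\big(1\pm\lambda\sigma^{-1}(F(Z(\mu))_i)\big)\in[0,1]$. All other rewards are zero.
- **Features.** We set $\phi_{(i,\mathsf{in}),+}=\varphi_i$. All other features are zero.
- **Initialization.** The distribution $\rho$ puts mass $\nu_i/3$ on each non-entry state of type $i$. For $z\in[0,1]^I$, let $\mu[z]$ put masses $\nu_i\cdot(1-d_3,\;bz_i,\;b(1-z_i),\;d_3-b)$ on the four states of type $i$, in the order above. The initial population is $\mu_0=\mu[\frac12\mathbf 1]$.

Write $x(\pi)_i=\pi(+|i,\mathsf{in})$, so that $x(\pi_\theta)_i=\sigma(\theta^\top\varphi_i)$. The *null game* is obtained by replacing $F$ with the constant map $z^\circ$.

**Lemma 5.** *Under (5), the following hold.*

*(i) The game is regular.*

*(ii) The equilibrium has $\mu^\star=\mu[z^\star]$ and $x(\pi^\star)=z^\star$, and $\pi^\star$ is uniform at non-entry states. Moreover,*
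$$D(\pi_\theta,\pi^\star)=2\omega\|x(\pi_\theta)-z^\star\|,\qquad\|\mu-\mu^\star\|_1\ge2b\|Z(\mu)-z^\star\|.$$

*(iii) Every learner has $\mu_t=\mu[z_t]$, where $z_t=Z(\mu_t)$ is a convex combination of $\frac12\mathbf 1,x(\pi_0),\dots,x(\pi_{t-1})$. If a run on the null game has $\|z_t-z^\star\|\ge\varrho$ for all $t\le T$, then the run on the actual game with the same random seed is identical through round $T$.*

*Proof.* At every time after $0$, the agent is at $(i,\mathsf{in})$ with probability $(1-d_3)\nu_i$. Thus $d^\pi_\mu(i,\mathsf{in})=\omega\nu_i$ for all $\pi$ and $\mu$. It follows that $D(\pi,\pi')\ge2\omega\|x(\pi)-x(\pi')\|$, with equality when the policies agree at non-entry states.

Actions have no effect at non-entry states, so the best response is uniform there. All these states then have the same soft value. The soft Q-values at an entry state therefore differ only by their immediate rewards, which gives $x(\Gamma_1(\mu))=F(Z(\mu))$.

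Direct substitution, using $h\le1-d_3$, gives $Z(\mu[z])=z$ and
$$\Gamma_2(\pi,\mu[z])=\mu\big[d_3z+(1-d_3)x(\pi)\big].\tag{6}$$
Hence the pair in (ii) is an equilibrium. The rest of (ii) follows from the formula for $D$ and the bound $\|Z(\mu)-Z(\mu')\|\le\|\mu-\mu'\|_1/(2b)$.

We now check Assumption 1. First,
$$D(\Gamma_1(\mu),\Gamma_1(\mu'))\le\frac{\omega\kappa}b\|\mu-\mu'\|_1=d_1\|\mu-\mu'\|_1 .$$
Second, with $x=x(\pi)$ and $x'=x(\pi')$, and since $d_3h=d_2\omega$,
$$\|\Gamma_2(\pi,\mu)-\Gamma_2(\pi',\mu)\|_1=2d_3\sum_i\min\{\mu(i,\mathsf{in}),h\nu_i\}\,|x_i-x_i'|\le d_2D(\pi,\pi').$$
Third, $\Gamma_2(\pi,\cdot)$ is a constant plus $d_3$ times the following map. The map keeps non-entry masses in place and splits each entry mass $v=\mu(i,\mathsf{in})$ into
$$x_i\min\{v,h\nu_i\},\qquad(1-x_i)\min\{v,h\nu_i\},\qquad(v-h\nu_i)_+.$$
These parts are nondecreasing in $v$ and sum to $v$, so the map is nonexpansive in $\ell_1$.

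For the ratio bound in (3), note that the agent's type always has law $\nu$. Every non-entry state of type $i$ therefore has visitation probability between $(1-\gamma)\nu_i/3$ and $\nu_i$. The visitation probabilities of entry states are constant.

For the first bound in (3), let $\mathsf P,\mathsf P'$ be the state transition matrices of the two best responses, and let $\mathsf d,\mathsf d'$ be their visitation distributions. Then
$$\mathsf d-\mathsf d'=\gamma\,\mathsf d(\mathsf P-\mathsf P')(\mathrm{Id}-\gamma\mathsf P')^{-1}.$$
Only entry rows differ. Row $(i,\mathsf{in})$ differs in $\ell_1$ by at most $2|x_i-x_i'|+2|\mu(i,\mathsf{in})-\mu'(i,\mathsf{in})|/(h\nu_i)$. Summing with weights $\omega\nu_i$ gives (3) with $d_0=(d_1+2/h)/(1-\gamma)$.

Finally, (6) and the fact that $\mu[\cdot]$ is affine give the first claim of (iii). The observation in round $t$ depends on $F$ only through $F(z_t)$, so the second claim follows by induction. □

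## B Proofs for Section 4

### B.1 Proof of Lemma 1

Write $\alpha=\alpha_{K,\mathcal A}$. Let $\mathcal N\subseteq\widetilde\Pi$ be a finite $\zeta/(1+\alpha)$-net for the pseudometric $D_{\mu_t}$. Consider the finite zero-sum game in which the minimizer chooses a committee in $\mathcal N^K$, with median $\hat\pi$, and the maximizer chooses $\pi\in\mathcal N$. The payoff is
$$D_{\mu_t}(\hat\pi,\pi)-\alpha D_{\mu_t}(y_t,\pi).$$
Against any mixed strategy of the maximizer, the minimizer can draw $K$ members independently from that same strategy. Lemma 3, applied at each state, shows that the expected payoff is at most zero.

By the minimax theorem, one distribution over committees has expected payoff at most zero against every $\pi\in\mathcal N$. Passing from $\mathcal N$ to $\widetilde\Pi$ increases the payoff by at most $\zeta$. □

### B.2 Proof of Lemma 2

At a state $s$, couple the two action distributions so that they disagree with probability $\frac12\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1$. The contribution of $s$ to $\Gamma_2(\pi,\mu)-\Gamma_2(\pi',\mu)$ then has norm at most $w_\mu(s)\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1$. Summing proves the first inequality.

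For the second, take two policies that agree away from $s$ and play, at $s$, the two actions attaining the maximum in $w_\mu(s)$. Assumption 1 gives $2w_\mu(s)\le2d_2d^\star(s)$. Since this holds for every $s$, we have $D_\mu\le d_2D$. □

### B.3 Proof of Theorem 1

Let $e_t=\|\mu_t-\mu^\star\|_1$ and $D_t=D_{\mu_t}$, and let $\bar\pi\in\widetilde\Pi$ attain $\varepsilon^\star$. Assumption 1 and Lemma 2 give
$$e_{t+1}\le d_3e_t+D_t(\pi_t,\pi^\star),\qquad D_t(y_t,\pi^\star)\le d_1d_2e_t,\qquad D_t(\bar\pi,\pi^\star)\le d_2\varepsilon^\star .$$
For rule (P),
$$D_t(\pi_t,\pi^\star)\le D_t(\bar\pi,y_t)+\zeta+D_t(y_t,\pi^\star)\le2d_1d_2e_t+d_2\varepsilon^\star+\zeta .$$
For rule (M), conditionally on the past,
$$\mathbb ED_t(\pi_t,\pi^\star)\le\alpha D_t(y_t,\bar\pi)+\zeta+D_t(\bar\pi,\pi^\star)\le\alpha d_1d_2e_t+(1+\alpha)d_2\varepsilon^\star+\zeta .$$
For rule (C), write $\pi^\star(a|s)=\exp((Q^\star(s,a)-V^\star(s))/\lambda)$ in terms of the optimal soft values. We have $Q^\star\ge0$ and $V^\star\le(1+\lambda\log|\mathcal A|)/(1-\gamma)$, so $\pi^\star(a|s)\ge e^{-(\alpha-2)}$. Apply the lower bound of Lemma 4 to $\pi_t$, compare with the feasible point $\pi^\star$, and apply the upper bound to $\pi^\star$. This gives
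$$D_t(\pi_t,y_t)\le(\alpha-1)D_t(\pi^\star,y_t)+\zeta,$$
and hence $D_t(\pi_t,\pi^\star)\le\alpha d_1d_2e_t+\zeta$.

In all three cases, $\mathbb Ee_{t+1}\le q\,\mathbb Ee_t+Cd_2\varepsilon^\star+\zeta$. Iterating from $e_0\le2$ proves the theorem. The same argument shows that an error of $\zeta'$ in computing $y_t$, measured in $D_t$, only adds $\alpha\zeta'$ to $\zeta$. □

## C Proofs for Section 5

### C.1 Proof of Theorem 2

The parameters $p,\delta\in(0,1/2)$ and $\tau\in(0,1]$ are chosen in Step 5. Fix integers $N\ge\max\{K,\delta^{-2}\}$ and $H\ge KN(N+1)/\delta$. Put $G=N+1$ and $L=G^H\log(1/\delta)$. For $d\ge N$, let $m=\lfloor d/N\rfloor\ge d/(2N)$. We use $mN$ feature coordinates and set the others to zero.

**Step 1: Types and features.** A type is a tuple $i=(j,c,\xi,\ell)$. Under $\nu$ its components are independent:

- $j$ is uniform on $[m]$, and $c$ is uniform on $\{0,1\}$;
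- $\xi_1,\dots,\xi_N$ are i.i.d. Bernoulli$(p)$;
- $\ell_1,\dots,\ell_N$ are i.i.d. uniform on $[H]$.

The feature $\varphi_i\in\mathbb R^{m\times N}$ vanishes outside row $j$, where
$$(\varphi_i)_{j,n}=\big(2(c\oplus\xi_n)-1\big)G^{-\ell_n}.$$
Its norm is at most $\sqrt N/G\le1$. Let $\mathbf c\in\{0,1\}^I$ record the bit $c$ of each type.

**Step 2: No vote is close to $\mathbf c$.** We claim that
$$\|x(\pi)-\mathbf c\|\ge M_K(p)-\delta\qquad\text{for all }\pi\in\mathcal V_K.\tag{7}$$
The left side is affine in $\pi$, because $\mathbf c$ is a vertex of the cube. It therefore suffices to treat a single $K$-vote.

Each of its $K$ tests asks whether $\theta^\top\varphi_i-\sigma^{-1}(u)>0$. This expression is a sum of $N+1$ terms whose magnitudes depend only on $(j,\ell)$. Call $(j,\ell)$ *bad* if, in some test, two nonzero magnitudes have ratio in $(1/G,G)$.

Every pair of terms involves some $\ell_n$. Given $j$ and the other exponents, at most two values of $\ell_n$ put the ratio in that interval. Hence
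$$\mathbb P(\text{bad})\le K\binom{N+1}2\frac2H\le\delta .$$

Fix $(j,\ell)$ that is not bad. In each test, either all terms vanish or the largest magnitude exceeds the sum of the others. The outcome of the test is then constant or determined by a single bit $c\oplus\xi_n$. So the vote is a function of at most $K$ such bits. The Bayes rule for predicting the uniform bit $c$ from $K$ independent noisy copies is the majority, whose error is $M_K(p)$. This proves (7).

**Step 3: Candidate equilibria.** For $J\in[N]^m$, let $\theta_J$ equal $L$ at the positions $(j,J_j)$ and zero elsewhere. Then $\|\theta_J\|_2\le L\sqrt d\le B$. Write $\xi^J_i=\xi_{J_j}$.

The logit $\theta_J^\top\varphi_i$ has magnitude in $[\log(1/\delta),L]$. Therefore $x(\pi_{\theta_J})_i$ is within $\delta$ of $c\oplus\xi_i^J$. Define
$$z^\circ_i=\sigma((2c-1)L),\qquad z^J=(1-\tau)z^\circ+\tau\,x(\pi_{\theta_J}).$$
These vectors lie in $[\sigma(-1/\lambda),\sigma(1/\lambda)]^I$, and $z^\circ$ is coordinatewise within $\delta$ of $\mathbf c$. Consequently,
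$$\|z^J-z^\circ\|\le\tau(p+2\delta),\qquad\|z^J-x(\pi_{\theta_J})\|\le(1-\tau)(p+2\delta).\tag{8}$$

Let $J$ be uniform. We claim that each fixed $z\in[0,1]^I$ satisfies
$$\|z-z^J\|\ge(1-2p)\|z-\mathbf c\|+\tau p-3\delta\tag{9}$$
with probability at least $1-e^{-2m\delta^2}$. To see this, put $v_i=|z_i-\mathbf c_i|$. Then
$$|z_i-z^J_i|\ge|v_i-\tau\xi^J_i|-\delta\ge(1-2\xi^J_i)v_i+\tau\xi^J_i-\delta .$$
Averaging over $i\sim\nu$ gives
$$\|z-z^J\|\ge(1-2p)\|z-\mathbf c\|+\tau p-\delta-\frac2m\sum_{j=1}^mY_{j,J_j},$$
where $Y_{j,n}=\mathbb E_\nu[(\xi_n-p)v_i\mid j]$.

The variables $Y_{j,J_j}$ are independent and lie in $[-1/4,1/4]$. Each has mean at most
$$\mathbb E\Big|\frac1N\sum_n\xi_n-p\Big|\le\frac1{2\sqrt N}\le\frac\delta2 .$$
By Hoeffding's inequality, their average exceeds $\delta$ with probability at most $e^{-2m\delta^2}$. This proves (9).

**Step 4: Indistinguishability.** Set $\varrho=(1-2p)M_K(p)+\tau p-4\delta$, and suppose that
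$$\tau(p+2\delta)\le\kappa\varrho.\tag{10}$$
By (8), condition (5) holds with $z^\star=z^J$ for every $J$. These games share the same null game.

Run the learner on the null game. The points $z_0,\dots,z_T$ and $Z(\hat\mu)$ are independent of $J$. With probability at least $1-(T+2)e^{-2m\delta^2}$, all of them satisfy (9).

By Lemma 5(iii), each $z_t$ equals $x(\pi)$ for some $\pi\in\mathcal V_K$. On the event above, (7) and (9) therefore give $\|z_t-z^J\|\ge\varrho$ for all $t\le T$. So the run on game $J$ is identical to the null run. Lemma 5(ii) then gives
$$\min_{t\le T}\|\mu_t-\mu^\star\|_1\ge2b\varrho,\qquad\|\hat\mu-\mu^\star\|_1\ge2b(\tau p-3\delta).$$
By averaging, some fixed $J$ achieves the same probability bound. We take $c_0=\delta^2/N$.

**Step 5: Parameters.** For (a), let $\tau=1$, so that $\pi^\star=\pi_{\theta_J}\in\widetilde\Pi$. Since $\kappa\alpha_K>1$, definition (1) provides $p$ with
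$$p<\kappa\big((1-2p)M_K(p)+p\big).$$
Choose $\delta<p/4$ small enough for (10), and set $\epsilon_0=2b(p-4\delta)$.

For (b), we have $M_1(p)=p$. Let $\delta=p^2$, so that $\varrho=p(1+\tau-6p)$. For any $\tau<\kappa/(1-\kappa)\le1$, inequality (10) holds for all small $p$. Set $\epsilon_0=2b\varrho$. By (8) and Lemma 5(ii),
$$\frac{\varepsilon^\star}{\epsilon_0}\le\frac{1-d_3}{d_2}\cdot\frac{(1-\tau)(1+2p)}{1+\tau-6p}.$$
Let $p\to0$ and then $\tau\to\kappa/(1-\kappa)$. The right side tends to
$$\frac{(1-d_3)(1-2\kappa)}{d_2}=\frac{1-d_3-2d_1d_2}{d_2}<\frac1{C'} .$$
Suitable fixed values of $\tau$ and $p$ therefore give $\varepsilon^\star\le\epsilon_0/C'$. □

### C.2 Proof of Theorem 3

A Label Cover instance consists of a left-regular bipartite graph $(U,W,E)$ and maps $f_{vw}:[n]\to[n]$ for $vw\in E$. A labeling satisfies the edge $vw$ if $f_{vw}$ sends the label of $v$ to the label of $w$.

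We use the following consequence of the PCP and parallel repetition theorems [23, 24]. There is an absolute constant $c_2\ge2$ such that, for each $\eta\in(0,1/2)$ and some $n\le\eta^{-c_2}$, it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most an $\eta$ fraction of the edges. By duplicating labels, we may assume $n\ge1/\eta$.

Take $\eta=\kappa/8$ and $c_1=3c_2+1$. Then $4n^3\le1/\lambda$.

**Features.** Let $d=1+n(|U|+|W|)$. Let $\mathcal U\subseteq\mathbb R^d$ consist of the vectors $u=(u_0,(u_{v,l})_{v\in U\cup W,\,l\in[n]})$ satisfying
$$\sum_{l}u_{w,l}=u_0\quad(w\in W),\qquad\sum_{l:f_{vw}(l)=l'}u_{v,l}=u_{w,l'}\quad(vw\in E,\ l'\in[n]).$$
The orthogonal projector $\Xi$ onto $\mathcal U$ is rational and computable in polynomial time. Let $\nu$ be uniform on $I=U\times[n]\times\{+,-\}$. Define the features by
$$\theta^\top\varphi_{(v,l,\pm)}=\frac{\pm n^2u_{v,l}-u_0}{2n^2},\qquad u=\Xi\theta .$$
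They have norm at most $1$. Set $z^\circ=\sigma(-2n)\mathbf 1$, $\varrho=1/(n\kappa)$ and $B=4n^3d$.

For a parameter $\theta$ and $v\in U$, define the list $\mathcal L_v=\{l:n^2|u_{v,l}|\ge u_0\}$. Call $\theta$ *short* if the average list size is less than $1/\eta$.

The reduction runs the learner on the null game, up to its time bound, and accepts if it deploys a short parameter. The null observations can be computed to the requested precision in polynomial time, and shortness can be tested exactly.

**Soundness.** Let $\theta$ be short. Then $u_0>0$, since otherwise all lists have size $n\ge1/\eta$. Each $w\in W$ has a label $l_w$ with $u_{w,l_w}\ge u_0/n$. For each edge $vw$, some $l\in f_{vw}^{-1}(l_w)$ then has $u_{v,l}\ge u_0/n^2$, so $l\in\mathcal L_v$.

Label each $v$ uniformly from $\mathcal L_v$. By left-regularity and Jensen's inequality, the expected fraction of satisfied edges exceeds $\eta$. Thus the reduction never accepts a negative instance.

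**Completeness.** Let $u^\star\in\mathcal U$ be the indicator vector of a satisfying labeling, with $u^\star_0=1$. Put $\theta^\star=4n^3u^\star$ and $z^\star=x(\pi_{\theta^\star})$. Then $\|\theta^\star\|_2\le B$, and all logits have magnitude at most $4n^3\le1/\lambda$.

A $1/(2n)$ fraction of the types have a positive logit, and the others have logit at most $-2n$. Since $\sigma(-2n)\le1/(2n)$, both $\|z^\star\|$ and $\|z^\star-z^\circ\|$ are at most $1/n=\kappa\varrho$. So (5) holds, and the resulting game is regular with $\pi^\star\in\widetilde\Pi$.

Each list element gives a type with a nonnegative logit. A parameter that is not short, including $\theta=0$, therefore has $\|x(\pi_\theta)\|\ge1/(4n\eta)=2\varrho$. The norm is linear on nonnegative vectors, so this bound is preserved by convex combinations.

Suppose the null run deploys no short parameter. Then $\|z_t-z^\star\|\ge\varrho$ throughout. By Lemma 5, the actual run, given the same roundings, is identical and ends at distance at least $\epsilon_0=2b\varrho$ from $\mu^\star$. A successful learner thus makes the reduction accept with probability at least $2/3$. This implies $\mathrm{NP}=\mathrm{RP}$. □

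### C.3 Proof of Proposition 1

Let $\epsilon=\kappa/3$, $I=\{1,2\}$, $(\varphi_1,\varphi_2)=(1,\epsilon)$ and $\nu\propto(\epsilon^2,1)$. Set
$$z^\star=(\sigma(1),\sigma(\epsilon)),\qquad z^\circ=(\sigma(-1),\sigma(\epsilon)),\qquad\varrho=\|\tfrac12\mathbf 1-z^\star\|.$$
Then $\varrho\ge\nu_2\epsilon/5$ and $\|z^\star-z^\circ\|\le\nu_2\epsilon^2/2\le\kappa\varrho$, so (5) holds. The equilibrium policy is $\pi_\theta$ with $\theta=1$.

Suppose $\theta_t=0$ and $\mu_t=\mu_0$. Then $F(Z(\mu_t))=z^\circ$, and all non-entry states have the same soft value. At $(i,\mathsf{in})$, action $\pm$ has score $\nabla_\theta\log\pi_\theta=\pm\varphi_i/2$ and centered soft Q-value $\pm\lambda\sigma^{-1}(z^\circ_i)/2$. Both quantities vanish at the other states. The regression loss is therefore
$$\frac\omega4\big[\nu_1(w+\lambda)^2+\nu_2\epsilon^2(w-\lambda)^2\big]=\frac{\omega\nu_1}2(w^2+\lambda^2).$$
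Its unique minimizer is $w_t=0$, so $\theta_{t+1}=0$. By (6), $\mu_{t+1}=\mu_0$. By induction, NAC never moves, although $\|\mu_0-\mu^\star\|_1\ge2b\varrho>0$. □
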